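# THE PRICE OF ADAPTIVITY BY AVERAGING: A SHORT PROOF OF THE SHARP 5/4 THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the sharp $5/4$ theorem of Anonymous (2027) on bandit multiclass classification. Let $H_r$ consist of the binary cube on $r$ points and $r$ constant functions with private labels. The theorem says that its optimal mistake bound is $\frac{5r}{8}+O(\sqrt r)$ against adaptive adversaries and $\frac r2+\log_2 r-\log_2\log_2 r+O(1)$ against oblivious ones. The original proof uses an exact two-parameter recursion, a four-case supersolution, an exchange argument and four exceptional values of $r$. We replace these by a running average and a count of binary predictions. Every explicit bound in the theorem is recovered or improved. We also shorten the proof of the four-function separation. As a by-product, we show that the adaptive error term is $\Theta(r^{1/3})$.

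## 1 INTRODUCTION

Filmus et al. (2024) asked how much an adversary can gain from adaptivity when a concept class is learned with bandit feedback. Anonymous (2027), henceforth *the source paper*, showed that the gain can be positive. Write $\mathrm A$ and $\mathrm B$ for the adaptive and oblivious mistake bounds. That paper exhibits a four-function class with $\mathrm A>\mathrm B$. Its main theorem (Theorems 4.2–4.4 there) determines both bounds asymptotically for a family of *towers* $H_r$, and gives $\mathrm A(H_r)/\mathrm B(H_r)\to\frac54$. We show that this theorem can be proved without solving the adaptive game.

**Contributions.**

- **Minimal separation (Section 3).** The values $\frac{35}{29}$ and $\frac76$ follow from four linear equations and a learner that follows a random list.
- **The sharp $5/4$ theorem (Section 4).** Each of the four bounds has a short direct proof. The adaptive error improves from $\sqrt{6r-3}$ to $\sqrt{2r+1/4}$, and the oblivious estimate extends from $r\ge16$ to $r\ge2$.
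- **The second-order term (Appendix B).** The same tools give $\mathrm A(H_r)=\frac{5r}8+\Theta(r^{1/3})$. The source paper leaves this order open. The main proof does not use this appendix.

**What this does and does not cover.** We prove both separation theorems in full, in the original model, and import no lemma. We neither use nor reprove the source paper's exact recursion, tables of finite values, capping theory or necessary conditions.

**Mechanism in one paragraph.** Call the constant functions *shields*. Finding a random shield takes about $zr$ rounds, with $z$ uniform in $[0,1]$, while learning the cube costs $r/2$. An oblivious adversary must choose between these two tasks. An adaptive one can hold a shield for $r/2$ rounds and move to the cube if the shield has not been found. It collects about $zr$ when $z<\frac12$ and $r$ otherwise, for a mean of $\frac58r$. The learner matches this by searching for the shield while occasionally predicting a bit.

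**Techniques.** A search among $s$ shields survives one attempt with probability $\frac{s-1}s$. The same factor appears when an average of $s-1$ numbers is updated to an average of $s$ numbers. We therefore use a running average as the potential, which turns the main inequality into an identity. The learner never tracks the dimension of the surviving cube. Both lower bounds come from the probability that the first $t$ predictions all fail.

**Reading the results and proofs.** The main theorem needs only Definition 2.1, the two paragraphs after it, and Section 4.

| Bound | Source paper | This paper |
|---|---|---|
| Adaptive, lower | Exchange argument, quadratic estimate, recursion for $r=1,2,3,5$ | One sum, valid for all $r$ (Section 4.2) |
| Adaptive, upper | Exact recursion, its monotonicity, four-case supersolution | Running average (Lemma 4.1) |
| Oblivious, upper | Threshold learner | The same learner (Section 4.3) |
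| Oblivious, lower | Infinite cyclic sequence, surrogate counts, tuned prior, minimization | One pass through the domain (Section 4.3) |

## 2 PROTOCOL AND BASIC TOOLS

Let $H\subseteq Y^X$ be a nonempty class, with $Y$ finite.

**Definition 2.1** (Bandit protocol). In each round the adversary shows a point $x$, the learner announces a distribution $\pi$ on $Y$, and the adversary selects a distribution $\tau$ on $Y$. A public prediction $\hat y\sim\pi$ and a hidden label $y\sim\tau$ are drawn independently. The learner is told whether the round is a *hit* ($\hat y=y$) or a *miss*. Its loss is the number of misses.

The *version space* $V$ consists of the hypotheses consistent with all feedback so far. A label $y$ is *feasible* at $x$ if the fiber $V_{x,y}=\{h\in V:h(x)=y\}$ is nonempty. An *adaptive* adversary may use the whole history, but $\tau$ must be supported on feasible labels. An *oblivious* adversary fixes the points and a target $h\in H$ in advance. The optimal worst-case expected losses are $\mathrm A(H)$ and $\mathrm B(H)$, respectively.

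**Random adversaries.** In lower bounds we may draw the adversary at random, since against each learner some outcome of the draw does at least as well as the average. When the adversary ignores $\pi$, we may also condition on the learner's coins and treat it as deterministic.

**The cube routine.** At the first visit to a point, this routine predicts a fair bit. At later visits it repeats its last prediction at that point if it hit, and reverses it otherwise. Suppose that the version space contains only binary functions, or that the target is a fixed binary function. Then only first visits can miss, each with conditional probability $\frac12$. Points whose labels are already known can be answered for free, so $n$ unknown points cost at most $n/2$. Conversely, a label that is a fair bit independent of the past feedback costs every learner at least $\frac12$.

The next lemma is used only in Section 3.

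**Lemma 2.2** (One round). *Let $V$ be a finite class with $|V|\ge2$. At each point $x$ with at least two feasible labels, put $\alpha_y=\mathrm A(V_{x,y})$ and $\gamma_y=1+\mathrm A(V\setminus V_{x,y})$ for feasible $y$. Suppose that always $\gamma_y>\alpha_y$, and that some $v_x\le\min_y\gamma_y$ satisfies*
$$\sum_y\frac{\gamma_y-v_x}{\gamma_y-\alpha_y}=1.\tag{1}$$
*Then $\mathrm A(V)=\max_x v_x$.*

*Proof.* With optimal continuation, a feasible prediction $y$ costs $\gamma_y-(\gamma_y-\alpha_y)\mathbf 1[\text{hit}]$. The summands in (1) form a distribution $\tau$ against which every feasible prediction costs $v_x$. The distribution $\pi_y\propto1/(\gamma_y-\alpha_y)$ has the same cost against every feasible label, and playing it against $\tau$ shows that this cost is $v_x$.

The learner loses nothing until a point with two or more feasible labels appears, and then plays $\pi$. The adversary repeats a maximizing point with $\tau$ until the learner makes a feasible prediction. Infeasible predictions miss and leave $V$ unchanged. □

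## 3 THE MINIMAL CONCEPT-CLASS SEPARATION

Write a function on $\{x_1,x_2\}$ as its string of values. After renaming labels, the source paper's witness is $H_{\rm mid}=\{00,01,10,22\}$. It is invariant under exchanging the two points.

**Theorem 3.1** (Four-function witness). $\mathrm A(H_{\rm mid})=\frac{35}{29}$ *and* $\mathrm B(H_{\rm mid})=\frac76$.

*Proof. Adaptive value.* Singletons have value $0$. Apply Lemma 2.2 to pairs, then to triples, then to $H_{\rm mid}$.

| Fiber sizes | Pairs $(\alpha_y,\gamma_y)$ | Equation (1) | $v$ |
|---|---|---|---|
| $1,1$ | $(0,1)$ twice | $2-2v=1$ | $1/2$ |
| $2,1$ | $(\frac12,1),(0,\frac32)$ | $3-\frac83v=1$ | $3/4$ |
| $1,1,1$ | $(0,\frac32)$ three times | $3-2v=1$ | $1$ |
| $2,1,1$ in $H_{\rm mid}$ | $(\frac12,\frac32),(0,2),(0,\frac74)$ | $\frac72-\frac{29}{14}v=1$ | $35/29$ |

Thus a triple has value $1$ if some point gives it three labels, and $\frac34$ otherwise. The last row uses this for $\{00,01,22\}$ and $\{00,01,10\}$.

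*Oblivious lower bound.* Give $00,01,10,22$ the probabilities $\frac16,\frac16,\frac13,\frac13$, and show $x_1,x_1,x_2$. The label of $x_1$ is uniform on three values, so the first two rounds cost at least $\frac23+\frac13$. Targets $00$ and $01$ give identical feedback in these rounds, so the third costs at least $\frac16$.

*Oblivious upper bound.* By symmetry, let $x_1$ be the first point shown. Put $P=\{00,01\}$ and $Q=\{10,22\}$. List $P$ before $Q$ with probability $\frac23$, and $Q$ before $P$ otherwise. Shuffle each pair uniformly. Always follow the first listed hypothesis that is still in the version space.

Each miss removes a hypothesis listed before the target. So a target in the first pair costs at most $\frac12$, and one in the second pair at most $\frac52$. When $P$ is first, the latter bound drops to $\frac32$, because the opening miss removes both members of $P$. Targets in $P$ and in $Q$ therefore cost at most
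$$\tfrac23\cdot\tfrac12+\tfrac13\cdot\tfrac52=\tfrac76\qquad\text{and}\qquad\tfrac23\cdot\tfrac32+\tfrac13\cdot\tfrac12=\tfrac76.\qquad\square$$

**Proposition 3.2** (Minimality). *If $|H|\le3$, then $\mathrm A(H)=\mathrm B(H)$.*

*Proof.* Since $\mathrm B\le\mathrm A$, it suffices to attain the values above obliviously. A pair forces $\frac12$ at a separating point. A triple with three labels at some point forces $\frac23+\frac13$ when that point is shown twice. For any other triple, show a point separating one hypothesis from the other two, then a point separating those two. The prior $(\frac12,\frac14,\frac14)$ forces $\frac12+\frac14$. □

## 4 TOWERS AND THE SHARP 5/4 THEOREM

### 4.1 A RUNNING AVERAGE AND A COUNT

The tower is $H_r=\{0,1\}^{[r]}\cup\{\bar2,\dots,\overline{r+1}\}$, where the shield $\bar c$ is the constant function with value $c$. A prediction of $0$ or $1$ is a *guess*. A prediction of a shield label is a *probe*.

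**Lemma 4.1** (Running average). *Let $w_1\le\dots\le w_r$, and put $v_s=\frac1s(w_1+\dots+w_s)$ and $d_s=w_s-s+1$. If*
$$d_s>0\quad\text{and}\quad d_s\Big(v_s-\frac{r+1}2\Big)\ge2s\qquad(1\le s\le r),\tag{2}$$
*then $\mathrm A(H_r)\le v_r$.*

*Proof.* While there has been no hit and $s\ge1$ shields are unprobed, give weight $1$ to each of them and weight $d_s/2$ to each bit. Predict in proportion to these weights. If a probe hits, follow that shield at no further cost. If a guess hits, run the cube routine, at cost at most $\frac{r-1}2$. If $s$ reaches $0$, run it at cost at most $\frac r2$.

Set $v_0=r/2$. By (2) and the monotonicity of $w$, we have $v_0\le v_1\le\dots\le v_r$. We claim that, from any position with no hit and $s$ unprobed shields, the next $N$ rounds cost at most $v_s$ in expectation. This is clear if $N=0$ or $s=0$. Otherwise induct on $N$, write $d=d_s$, and condition on the hidden label.

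If the label is a shield label, it belongs to one of the $s$ unprobed shields. The cost is at most
$$\frac{d(1+v_s)+(s-1)(1+v_{s-1})}{d+s}=\frac{dv_s+w_s+(s-1)v_{s-1}}{d+s}=v_s.$$

If the label is a bit, a hit has weight $d/2$, and any miss costs at most $1+v_s$ including the continuation. By (2), the cost is at most
$$\frac{\frac d2\cdot\frac{r-1}2+(\frac d2+s)(1+v_s)}{d+s}=v_s+\frac{s-\frac d2\big(v_s-\frac{r+1}2\big)}{d+s}\le v_s.$$
Take $s=r$ and let $N\to\infty$. □

**Lemma 4.2** (Initial misses). *Show the points $1,\dots,t$, where $t\le r$, to a deterministic learner. Let $b_t$ be the number of guesses it makes if it is told that every prediction misses. The probability that all $t$ predictions do miss is*

- *at least $(r-t+b_t)/r$ for a uniformly random shield;*
- *exactly $2^{-b_t}$ for a uniformly random cube function.*

*Proof.* This path has $t-b_t$ probes, each excluding at most one shield. It has $b_t$ guesses, each fixing the bit at a different point. □

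### 4.2 ADAPTIVE ASYMPTOTICS

**Theorem 4.3** (Adaptive side). *For every $r\ge1$,*
$$\frac{5r}8\le\mathrm A(H_r)\le\frac{5r}8+\sqrt{2r+\tfrac14}\le\frac{5r}8+\sqrt{6r-3}.$$

*Proof. Lower bound.* Let $m=\lceil r/2\rceil$. Show the points $1,\dots,m$, followed by a full pass $1,\dots,r$. Fix a deterministic learner and consider two ways to label these points.

*Cube.* Use a uniformly random cube function. The first $j=\#\{t\in[m]:b_t=0\}$ predictions are probes, which miss and reveal nothing about the function. Every point is shown after them, and its first such showing costs at least $\frac12$. So the expected loss satisfies
$$M_{\rm cube}\ge j+\frac r2.$$

*Switch.* Use a uniformly random shield, and keep it if there is a hit in the first $m$ rounds. Otherwise the misses have fixed $b=b_m$ bits and left the others free. In that case switch to a uniformly random cube function in the version space, so that the full pass costs at least $\frac{r-b}2$. Every label used is feasible. By Lemma 4.2,
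$$rM_{\rm switch}\ge\sum_{t=1}^m(r-t+b_t)+\frac{(r-m+b)(r-b)}2\ge\frac{r^2}2+\frac{m(r-m-1)}2+\sum_{t=1}^mb_t,$$
where we used $(r-m+b)(r-b)=r(r-m)+b(m-b)\ge r(r-m)$.

Choose Switch with probability $\frac r{r+1}$ and Cube otherwise. Since $j+\sum_{t=1}^mb_t\ge m$, the expected loss is
$$\frac{rM_{\rm switch}+M_{\rm cube}}{r+1}\ge\frac r2+\frac{m(r+1-m)}{2(r+1)}\ge\frac{5r}8.\tag{3}$$
The last step uses $m\ge\frac r2$ and $r+1-m\ge\frac{r+1}2$.

*Upper bound.* Apply Lemma 4.1 with
$$w_s=\eta+\max\{\tfrac r2,\,s-\tfrac12\},\qquad\eta=\sqrt{2r+\tfrac14}.$$
Here $d_s\ge\eta+\frac12$ and $v_s-\frac{r+1}2\ge\eta-\frac12$. The product is at least $2r$, so (2) holds. A convex function's value at the midpoint of an interval is at most its mean there. Hence
$$\mathrm A(H_r)\le v_r\le\eta+\frac1r\int_0^r\max\{\tfrac r2,z\}\,dz=\eta+\frac{5r}8.\qquad\square$$

### 4.3 OBLIVIOUS ASYMPTOTICS

**Theorem 4.4** (Oblivious side). *Let $r\ge2$ and $\ell=\log_2r-\log_2\log_2r$. Then*
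$$\Big|\mathrm B(H_r)-\frac r2-\ell\Big|\le\frac32\qquad\text{and}\qquad\frac r2\le\mathrm B(H_r)\le\frac r2+\lceil\log_2(r+1)\rceil-\frac12.$$

*Proof.* Put $L=\log_2r\ge1$, so that $r2^{-\ell}=L$. Since $0\le\log_2L\le\frac L2+1$, we have $\frac L2-1\le\ell\le L$.

*Upper bound.* We use the source paper's threshold learner. Fix an integer $J\ge1$ and run the cube routine. If its first $J$ predictions all miss, pause and probe the shields in uniformly random order. Follow a shield that hits, and resume the routine if none does.

A shield target costs at most $J+\frac{r-1}2$. For a cube target, the routine costs at most $\frac r2$, and the pause occurs with probability at most $2^{-J}$. Thus
$$\mathrm B(H_r)\le\frac r2+\max\{J-\tfrac12,\ r2^{-J}\}.$$
For $J=\lceil\ell\rceil+1$, we have $J-\frac12\le\ell+\frac32$ and $r2^{-J}\le\frac L2\le\ell+1$. For $J=\lceil\log_2(r+1)\rceil$, we have $r2^{-J}<1<J-\frac12$. These choices give the two upper bounds.

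*Lower bound.* Show $1,\dots,r$ once, and first fix the learner's coins. By Lemma 4.2, a uniformly random shield costs at least
$$\sum_{t=1}^r\frac{r-t+b_t}r=\frac{r-1}2+\frac1r\sum_{t=1}^rb_t.$$

Against a uniformly random cube function, each guess costs $\frac12$ and each probe costs $1$. This already gives $\mathrm B(H_r)\ge\frac r2$. A probe in round $t$ of the all-miss path is reached with probability $2^{-b_t}$. Over the guessing rounds of that path, the numbers $2^{-b_t}$ are $\frac12,\frac14,\dots$ and sum to less than $1$. So the cube costs at least
$$\frac r2+\frac12\Big(\sum_{t=1}^r2^{-b_t}-1\Big).$$

Let $\mu$ be the mean of $b_t$ over $t\in[r]$ and the learner's coins. By Jensen's inequality, some target costs at least
$$\frac{r-1}2+\max\{\mu,\ r2^{-\mu-1}\}.$$
Either $\mu\ge\ell-1$, or $r2^{-\mu-1}>L\ge\ell$. In both cases the cost is at least $\frac r2+\ell-\frac32$. □

### 4.4 THE RATIO

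**Theorem 4.5** (Sharp ratio). *For every $r\ge2$,*
$$\frac{5r/8}{r/2+\lceil\log_2(r+1)\rceil-\frac12}\le\frac{\mathrm A(H_r)}{\mathrm B(H_r)}\le\frac54+\frac3{\sqrt r}<\frac54+2\sqrt{\frac6r}.$$
*In particular, $\mathrm A(H_r)/\mathrm B(H_r)\to\frac54$.*

*Proof.* Divide the bounds of Theorem 4.3 by those of Theorem 4.4, and use $\sqrt{2r+1/4}\le\frac32\sqrt r$. □

## 5 DISCUSSION

### 5.1 CONCLUSION

The constant $\frac58$ needs little adaptivity from either player. The adversary changes its hypothesis at most once, at a time fixed in advance. Until its first hit, the learner remembers only which shields it has probed. The constant itself is the integral $\int_0^1\max\{\frac12,z\}\,dz$.

### 5.2 THE REMAINING QUESTIONS

Appendix B determines the order of $\mathrm A(H_r)-\frac{5r}8$, but not its leading coefficient. Our arguments do not address whether concept classes can have an unbounded ratio $\mathrm A/\mathrm B$.

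### REPRODUCIBILITY STATEMENT

All proofs appear in full, and none relies on machine computation.

## A RELATED WORK

The closest work is the source paper, which contains the only earlier written proof of these theorems that we know. It also reports a second derivation, which it does not include. The following are due to that paper:

- both classes, the separation theorems, and the idea of switching between a shield and the cube;
- the threshold learner, and the use of the all-miss path and convexity for lower bounds;
- the prior and the mixing probabilities in Theorem 3.1, where our random list replaces its three subroutines;
- the equalizing distribution $\pi$ of Lemma 2.2, which appears in its Appendix F.4(iv).

Our potential is also related to its two-piece potential $\Phi(n,s)$, which for $s\ge1$ can be rewritten as $\frac1s\int_0^s\max\{n/2,z\}\,dz$. Our contribution is to freeze $n$ at $r$, treat the potential as an average, and read the learner directly from the averaged sequence. The single-switch analysis (3) and the one-pass oblivious bound are the other new steps.

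The mistake-bound model is due to Littlestone (1988). The adaptive protocol and the one-round recursion behind Lemma 2.2 are from Filmus et al. (2024). The cost of searching for a uniformly random label appears in Daniely & Helbertal (2013). Reserving some probability for exploration is standard (Auer et al., 2002), as is proving lower bounds with random inputs (Yao, 1977).

## B THE SECOND-ORDER TERM

**Theorem B.1.** *As $r\to\infty$, $\mathrm A(H_r)=\frac{5r}8+\Theta(r^{1/3})$.*

### B.1 LOWER BOUND

Let $r$ be large, $\beta=r^{-1/3}$ and $T=\lfloor r^{2/3}/5\rfloor$. Call a point *free* if no guess has been made there.

Modify Switch as follows. After $m$ initial misses, insert up to $T$ rounds, stopping at the first hit. Each shows a free point and draws a fresh label: a fair bit with probability $\beta$, and the label of a uniformly random unprobed shield otherwise. If a probe hits, keep that shield. Otherwise finish with the full pass, labelled by a uniformly random cube function in the version space.

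Let $n$ count the free points and $s$ the unprobed shields. During the inserted rounds, both lie between $\frac{r-1}2-T>0$ and $r$. So the strategy is well defined, and all its labels are feasible.

We claim that, with $i$ inserted rounds left and no hit so far, the remaining loss is at least $\frac n2+\frac{\beta i}2$. The full pass gives this for $i=0$. For the inductive step, put $G=\frac{\beta(i-1)}2$, so that $\beta G\le\frac1{10}$.

A guess fixes one bit and hits with probability $\beta/2$. Including the continuation, it costs at least
$$\frac{n-1}2+\Big(1-\frac\beta2\Big)(1+G)=\frac n2+G+\frac{1-\beta-\beta G}2\ge\frac n2+G+\frac\beta2.$$

A probe hits with probability at most $(1-\beta)/s$. Moreover,
$$\frac{1+n/2+G}s\le\frac{r+2+\beta T}{r-1-2T}=1+\Big(\frac25+o(1)\Big)\beta\le1+\frac\beta2.$$
So a probe costs at least
$$\Big(1-\frac{1-\beta}s\Big)\Big(1+\frac n2+G\Big)\ge1+\frac n2+G-(1-\beta)\Big(1+\frac\beta2\Big)\ge\frac n2+G+\frac\beta2.$$
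This proves the claim.

After $m$ initial misses, the continuation now costs at least $\frac{r-b}2+\frac{\beta T}2$. Under Switch these misses occur with probability at least $\frac{r-m}r$. Hence the bound (3) increases by $\frac{r-m}{r+1}\cdot\frac{\beta T}2=\Omega(r^{1/3})$. □

### B.2 UPPER BOUND

Put $\rho=r^{1/3}$, $K=\frac{r+1}2$ and $\xi_s=\max\{s-K,0\}$. We apply Lemma 4.1 with
$$w_s=\rho+\max\{K,\ s+f(\xi_s)\},\qquad f(\xi)=\frac{2r}{\rho+\xi^2/(2r)}.$$
For $u\ge0$ we have $|f'(\rho^2u)|=2u/(1+u^2/2)^2\le1$, so $w$ is nondecreasing.

Next, $w_i\ge\rho+K+\xi_i$ and $\sum_{i\le s}\xi_i\ge\int_0^s\max\{z-K,0\}\,dz=\xi_s^2/2$. Therefore $v_s-K\ge\rho+\xi_s^2/(2r)$. Since $d_s\ge f(\xi_s)$, condition (2) holds.

Finally, the excess $w_s-\rho-\max\{K,s\}$ is

- zero for $s\le K-2\rho^2$;
- at most $2\rho^2$ for $|s-K|<2\rho^2$;
- at most $4r^2/\xi_s^2$ for $s\ge K+2\rho^2$.

Its sum over $s$ is thus $O(\rho^4)$. The average of $\max\{K,s\}$ over $s\in[r]$ is $\frac{5r}8+O(1)$, so
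$$\mathrm A(H_r)\le v_r\le\frac{5r}8+O(1)+\rho+O(\rho^4/r)=\frac{5r}8+O(r^{1/3}).\qquad\square$$
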